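\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rema}{Remark}[section]

\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\tot}[1]{\left\langle #1\right\rangle}
\newcommand{\CK}{\mathrm{CK}}
\newcommand{\NTK}{\mathrm{NTK}}
\newcommand{\kr}{\mathrm{ker}}

\title{A short proof of the test error equivalence\\ for kernel surrogates of neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite width neural network gives rise to two kernel machines, one built on the Neural Tangent Kernel (NTK) and one on the much cheaper Conjugate Kernel (CK). Qadeer et al.\ showed that their test errors on nested grids are comparable, for function regression and for logistic regression, under two regularity hypotheses each. Their four theorems rest on six lemmas. We derive the comparison in all four settings from one counting lemma, whose proof is an exchange of two sums. For function regression, we also replace the projection estimates by a comparison with the zero function, which improves the constants, and we show in a few lines that regularity is unnecessary if the constants may depend on the network and the grids. An appendix, not needed for the proofs, shows that some of the values assigned to the constants in the original argument have to be corrected.
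\end{abstract}

\noindent\textbf{Keywords:} Neural Tangent Kernel, Conjugate Kernel, Function regression, Logistic regression, Sampling inequalities

\section{Introduction}\label{SecIntro}

The function learned by a neural network is hard to describe, whereas a kernel machine solves a convex problem and has an explicit form. The Neural Tangent Kernel (NTK) links the two, since it governs the training of very wide networks \cite{jacot,lee}. At finite width it is costly to assemble, and it is natural to ask what is lost by keeping only the contribution of the last layer, known as the Conjugate Kernel (CK) \cite{fan}.

Qadeer et al.\ \cite{qadeer} addressed this question for test grids that refine the training grid. Their main result is a two-sided comparison of the CK and NTK test errors, given in two versions for function regression \cite[Theorems 4.1 and 4.2]{qadeer} and two for logistic regression \cite[Theorems 5.1 and 5.2]{qadeer}. The proof uses two lemmas on orthogonal projections to compare the training errors, and four more to pass from training to test nodes. We know of no other proof. The later comparison of the two kernels by Wilson et al.\ \cite{wilson} concerns a different quantity, the limiting Bayes free energy at random initialization.

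In this article, we give a shorter, self-contained proof based on two observations. First, the projection lemmas can be dropped, because all we need to know about the CK fit is that it is no worse than the zero function and no better than the NTK fit. Second, the four regularity hypotheses serve the same purpose: each bounds the loss at a test node by the losses at the neighbouring training nodes. One summation (Section \ref{SecProb}) therefore handles both function regression (Section \ref{SecReg}) and logistic regression (Section \ref{SecLog}).

The setting, the hypotheses and the plan of passing through the training errors come from \cite{qadeer}, as do the quantity $\omega$ and the use of inequality \eqref{Bern} below. Our counting lemma is a standard double count, and may be viewed as an elementary discrete sampling inequality in the sense of \cite{wendland,rieger}. Theorem \ref{ThmFree} uses the familiar idea of measuring the stability of least squares by an operator norm; see \cite[Section 3.1]{krieg}. No result from these works is assumed.

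\section{Preliminaries}\label{SecPrelim}

Let $f^\theta_{\mathrm{NN}}:Z\to\mathbb{R}$ be a fully connected network with biases and an affine output layer. For a classifier with two outputs, we take their difference. The feature map $\Phi_\NTK$ is the gradient of $f^\theta_{\mathrm{NN}}$ with respect to all the parameters $\theta$, and $\Phi_\CK$ consists of the components that belong to the output layer. For $\kr\in\{\CK,\NTK\}$, the kernel is $\kr(x,z)=\Phi_\kr(x)^\top\Phi_\kr(z)$.

Given a finite training set $X\subset Z$, a kernel machine minimizes a training loss over the expansions
\[
\sum_{x\in X}\alpha_x\,\kr(x,\cdot)=(\Xi\alpha)^\top\Phi_\kr(\cdot),
\]
where $\Xi$ is the matrix with columns $\Phi_\kr(x)$, $x\in X$. The values of this expansion on $X$ form the vector $\Xi^\top\Xi\alpha$. Since $\Xi^\top\Xi$ has the range of $\Xi^\top$ and the null space of $\Xi$, we have two facts.
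\begin{itemize}
\item[(P1)] The expansions, restricted to $X$, form the span $V_\kr\subset\mathbb{R}^X$ of the restricted features. In particular, $V_\CK\subset V_\NTK$.
\item[(P2)] An expansion is determined by its values on $X$, and depends linearly on them.
\end{itemize}
The proofs use nothing else about the network.

\section{Problem formulation}\label{SecProb}

Throughout, $Z$ is an interval or a rectangle, and $X$ is a uniform grid that divides it into closed cells. The test grid $Y\supset X$ carries positive weights $v$. For $e:Y\to[0,\infty)$ and $S\subset Y$, we write
\[
\tot{e}_S=\sum_{y\in S}v(y)e(y).
\]
Our task is to compare $\tot{e}_Y$ and $\tot{e'}_Y$ when $e$ and $e'$ are the pointwise losses of the two machines.

For $y\in Y\setminus X$, let $\Lambda(y)$ be the set of corners of the cells containing $y$, and for $y\in X$ let $\Lambda(y)=\{y\}$. We say that $x$ \emph{serves} $y$ if $x\in\Lambda(y)$. Let $m$ be a number such that, for every $x\in X$, the test nodes served by $x$ have total weight at most $m\,v(x)$.

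\begin{lem}\label{LemCount}
Let $e,e':Y\to[0,\infty)$ and $A,B,c\geq0$. Suppose that $\tot{e}_X\leq c\tot{e'}_X$ and
\begin{equation}\label{Local}
e(y)\leq A\sum_{x\in\Lambda(y)}e(x)+B\qquad\text{for all }y\in Y.
\end{equation}
Then, $\tot{e}_Y\leq mAc\tot{e'}_Y+B\tot{1}_Y$.
\end{lem}

\begin{proof}
Multiplying \eqref{Local} by $v(y)$, summing over $y$ and exchanging the sums gives $\tot{e}_Y\leq mA\tot{e}_X+B\tot{1}_Y$. Now use $\tot{e}_X\leq c\tot{e'}_X\leq c\tot{e'}_Y$.
\end{proof}

The theorems in \cite{qadeer} assert that comparison constants exist. Their content lies in what these constants depend on, so we state all of ours explicitly.

\section{Function regression}\label{SecReg}

\subsection{Preliminaries}

Let $X$ and $Y$ be the uniform grids on $Z=[a,b]$, endpoints included, with spacings $\Delta x=(b-a)/N$ and $\Delta y=\Delta x/\tau$, where $\tau\geq2$ is an integer. Let $v$ be the trapezoidal weights on $Y$, equal to $\Delta y/2$ at the endpoints and $\Delta y$ elsewhere, so that $\tot{1}_Y=b-a$. The trapezoidal weights on $X$ are $\tau v$, and hence the training and test norms are given by
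\[
\norm{g}_0^2=\tau\tot{g^2}_X,\qquad \norm{g}_1^2=\tot{g^2}_Y.
\]
Besides itself, an interior training node serves $2(\tau-1)$ nodes of its own weight, and an endpoint serves $\tau-1$ nodes of twice its weight. We can thus take $m=2\tau-1$.

For a target $f:[a,b]\to\mathbb{R}$, let $f_\kr$ be the expansion that minimizes $\norm{f-f_\kr}_0$, and let $r_\kr=f-f_\kr$ be the residual. On $X$, the function $f_\kr$ is the orthogonal projection of $f$ onto $V_\kr$. As in \cite{qadeer}, we fix $0\leq\beta<1$ and let $\mathcal{F}_\beta$ be the class of smooth targets with $\norm{f_\NTK}_0\leq\beta\norm{f}_0$. For such targets, the Pythagorean theorem and the inclusions $\{0\}\subset V_\CK\subset V_\NTK$ give
\begin{equation}\label{Train}
(1-\beta^2)\norm{f}_0^2\;\leq\;\norm{f}_0^2-\norm{f_\NTK}_0^2\;=\;\norm{r_\NTK}_0^2\;\leq\;\norm{r_\CK}_0^2\;\leq\;\norm{f}_0^2.
\end{equation}

\subsection{Approximation properties}

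\begin{thm}\label{ThmReg}
Let $f\in\mathcal{F}_\beta$, and suppose that either
\begin{itemize}
\item[(a)] both residuals are monotonic on every cell, in which case we set $E_\kr=0$; or
\item[(b)] each $r_\kr$ has Lipschitz constant $L_\kr$, in which case we set $E_\kr=(b-a)^3L_\kr^2/(2N^2)$.
\end{itemize}
Then,
\[
\norm{r_\NTK}_1^2\leq(2\tau-1)\norm{r_\CK}_1^2+E_\NTK,\qquad
\norm{r_\CK}_1^2\leq\frac{2\tau-1}{1-\beta^2}\norm{r_\NTK}_1^2+E_\CK.
\]
\end{thm}

\begin{proof}
Let $g=r_\kr$ and let $y$ lie inside the cell $[x,x']$. In case (a), $g(y)$ lies between $g(x)$ and $g(x')$, so $g(y)^2\leq g(x)^2+g(x')^2$. In case (b), adding the Lipschitz bounds from the two ends gives $2|g(y)|\leq|g(x)|+|g(x')|+L_\kr\Delta x$, so
\[
g(y)^2\leq g(x)^2+g(x')^2+\tfrac12(L_\kr\Delta x)^2\qquad\left(\because\ (p+q+s)^2\leq4p^2+4q^2+2s^2\right).
\]
In both cases $e=r_\kr^2$ satisfies \eqref{Local} with $A=1$ and $B=E_\kr/(b-a)$. By \eqref{Train}, Lemma \ref{LemCount} applies to $(e,e')=(r_\NTK^2,r_\CK^2)$ with $c=1$, and to the reversed pair with $c=1/(1-\beta^2)$.
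\end{proof}

If the constant is allowed to depend on the network, we need neither the regularity hypotheses nor the lemma.

\begin{thm}\label{ThmFree}
There is a constant $D\geq1$, depending only on $\beta$, the network and the grids, such that
\[
D^{-1}\norm{r_\NTK}_1\leq\norm{r_\CK}_1\leq D\norm{r_\NTK}_1\qquad\text{for all }f\in\mathcal{F}_\beta.
\]
\end{thm}

\begin{proof}
By (P2), the map $f|_X\mapsto f_\NTK-f_\CK$ is linear on the finite-dimensional space $\mathbb{R}^X$. Let $\kappa$ be its norm from $\norm{\cdot}_0$ to $\norm{\cdot}_1$. For either kernel,
\[
\norm{r_\CK-r_\NTK}_1\leq\kappa\norm{f}_0\leq\kappa\sqrt{\frac{\tau}{1-\beta^2}}\,\norm{r_\kr}_1
\qquad\left(\because\ \eqref{Train}\text{ and }\norm{\cdot}_0^2\leq\tau\norm{\cdot}_1^2\right).
\]
The triangle inequality gives the claim with $D=1+\kappa\sqrt{\tau/(1-\beta^2)}$.
\end{proof}

\begin{rema}\label{RemReg}
Case (a) of Theorem \ref{ThmReg} is \cite[Theorem 4.1]{qadeer}, where the factors obtained for the squared norms are the larger $2\tau$ and $2\tau/(1-\beta)^2$. Under hypothesis (b), \cite[Theorem 4.2]{qadeer} asserts that there are $D_1,D_2\geq1$ with
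\begin{equation}\label{Printed}
\norm{r_\NTK}_1^2\leq D_1\norm{r_\CK}_1^2+\frac{8(b-a)^2L_\NTK^2}{N^2},\qquad
\norm{r_\CK}_1^2\leq D_2\norm{r_\NTK}_1^2+\frac{8(b-a)^2L_\CK^2}{N^2}.
\end{equation}
Theorem \ref{ThmFree} proves this on every interval, uniformly in $f$, with $D_1=D_2=D^2$. For $b-a\leq16$, case (b) of Theorem \ref{ThmReg} proves it with constants smaller than the values $4\tau$ and $4\tau/(1-\beta)^2$ given in \cite{qadeer}. Those values cannot be valid on all intervals: a factor $b-a$ is lost in the last step of the proof of \cite[Lemma 4.2]{qadeer}, and Appendix \ref{AppReg} shows that on long intervals $D_1$ must in general depend on the network.
\end{rema}

\section{Logistic regression}\label{SecLog}

\subsection{Preliminaries}

Let $X$ be a uniform grid on $Z=[a_1,b_1]\times[a_2,b_2]$ whose cells have diameter $h$. Let $Y$ refine it by integer factors $\tau_1,\tau_2\geq2$ in the two directions, and let $v\equiv1$. A training node serves only test nodes in the at most four cells around it, so we can take
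\[
m=(2\tau_1+1)(2\tau_2+1).
\]

Let $\eta:Z\to\{0,1\}$ assign the labels, and put $\lambda(t)=\ln(1+\exp t)$. The cross-entropy of a score function $\psi$ at $z$ is $\lambda(\widehat\psi(z))$, where $\widehat\psi=(1-2\eta)\psi$. Let $\psi_\kr$ be the expansion that minimizes the total cross-entropy on $X$; as in \cite{qadeer}, the minimum is assumed to be attained. The training and test losses are
\[
\ell_{0,\kr}=\big\langle\lambda(\widehat\psi_\kr)\big\rangle_X,\qquad
\ell_{1,\kr}=\big\langle\lambda(\widehat\psi_\kr)\big\rangle_Y.
\]
By (P1), $\ell_{0,\NTK}\leq\ell_{0,\CK}$. Since $\lambda$ is strictly increasing, this forces
\[
\omega:=\max_{x\in X}\exp\left(\widehat\psi_\CK(x)-\widehat\psi_\NTK(x)\right)\geq1.
\]
Bernoulli's inequality $1+\rho u\leq(1+u)^\rho$, valid for $\rho\geq1$ and $u\geq0$, gives
\begin{equation}\label{Bern}
\lambda(t+s)\leq\exp(s)\,\lambda(t)\qquad\text{for }s\geq0.
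\end{equation}
Taking $s=\ln\omega$ and $t=\widehat\psi_\NTK(x)$, and summing over $x\in X$, we obtain
\begin{equation}\label{LogTrain}
\ell_{0,\NTK}\leq\ell_{0,\CK}\leq\omega\,\ell_{0,\NTK}.
\end{equation}
Finally, $\eta$ has the \emph{matching property} of \cite{qadeer} if every test node $y$ shares its label with some $x\in\Lambda(y)$.

\subsection{Performance comparison}

\begin{thm}\label{ThmLog}
Suppose that either
\begin{itemize}
\item[(a)] on every cell, each $\widehat\psi_\kr$ attains its maximum at a corner, in which case we set $A_\kr=1$; or
\item[(b)] each $\psi_\kr$ has Lipschitz constant $L_\kr$ and $\eta$ has the matching property, in which case we set $A_\kr=\exp(hL_\kr)$.
\end{itemize}
Then,
\[
(mA_\NTK)^{-1}\,\ell_{1,\NTK}\leq\ell_{1,\CK}\leq m\,\omega A_\CK\,\ell_{1,\NTK}.
\]
\end{thm}

\begin{proof}
Every $y\in Y$ has some $x\in\Lambda(y)$ with $\widehat\psi_\kr(y)\leq\widehat\psi_\kr(x)+\ln A_\kr$. Indeed, take $x=y$ if $y\in X$; otherwise, take a maximizing corner in case (a) and a corner with the same label in case (b). By \eqref{Bern}, $e=\lambda(\widehat\psi_\kr)$ then satisfies \eqref{Local} with $A=A_\kr$ and $B=0$. By \eqref{LogTrain}, Lemma \ref{LemCount} applies to the NTK loss with $c=1$ and to the CK loss with $c=\omega$.
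\end{proof}

\begin{rema}\label{RemLog}
Cases (a) and (b) are \cite[Theorems 5.1 and 5.2]{qadeer}, with the same dependence on $\omega$ and $hL_\kr$. In place of $m$, the proofs there arrive at $\tau_1\tau_2$ in case (a) and at $1$ in case (b). Both values are too small, because one training node can account for the loss in four cells. Appendix \ref{AppLog} shows that a factor depending only on $\tau_1$ and $\tau_2$ must be at least $(2\tau_1-1)(2\tau_2-1)$ in each of the four inequalities. Our $m$ is therefore asymptotically optimal as $\tau_1,\tau_2\to\infty$.
\end{rema}

\section{Discussion}\label{SecDisc}

We have obtained all four comparison theorems of \cite{qadeer} from (P1), (P2) and a count of neighbouring nodes. The argument applies to any two feature maps of which one extends the other. Moreover, the geometry enters Lemma \ref{LemCount} only through $m$, so the lemma holds as it stands for scattered nodes in any dimension once the sets $\Lambda(y)\subset X$ are chosen.

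The proof also clarifies the scope of the regression bounds. For $\norm{f}_0>0$ and the smallest admissible $\beta$, the factor $(1-\beta^2)^{-1/2}$ equals $\norm{f}_0/\norm{r_\NTK}_0$, and the factor $(1-\beta)^{-1}$ in \cite{qadeer} is at least as large. These bounds on the CK error are thus weakest when the NTK fits the training data best. Explaining the close agreement observed in the experiments of \cite{qadeer} in that regime will require information about the learned features beyond (P1) and (P2).

\appendix

\section{Lower bounds on the constants}\label{AppSharp}

This appendix justifies the corrections in Remarks \ref{RemReg} and \ref{RemLog}. None of the proofs above depends on it.

\subsection{Two networks}

Let $\sigma$ be the ReLU activation. Let $\varphi:Z\to[0,\infty)$ be built from affine functions by finitely many maxima and minima, with $\varphi=1$ on $X$. ReLU networks compute such functions exactly (cf.\ \cite{arora}), since $p=\sigma(p)-\sigma(-p)$, $\max\{p,q\}=q+\sigma(p-q)$ and $\min\{p,q\}=p-\sigma(p-q)$. For $R\geq1$, we consider two networks whose penultimate hidden layer is a single neuron $u$.
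\begin{itemize}
\item[(I)] Here $u=R\varphi$. The last hidden layer is the single neuron $\sigma(0\cdot u+1)$, with output weight $1$.
\item[(II)] Here we require $\varphi\leq1$ and set $u=R(2-\varphi)$. The last hidden layer consists of $\sigma(0\cdot u+1)$, with output weight $1$, and $\sigma(2R-u)=R\varphi$, with output weight $0$.
\end{itemize}
The output does not depend on $u$. Outside the output layer, the only non-zero partial derivatives are $u$ and $1$, which come from the weight and bias of the neuron $\sigma(0\cdot u+1)$. For $x\in X$ and $z\in Z$, we therefore have
\begin{align*}
\text{(I)}\quad&\CK(x,z)=2, & \NTK(x,z)&=3+R^2\varphi(z),\\
\text{(II)}\quad&\CK(x,z)=2+R^2\varphi(z), & \NTK(x,z)&=3+2R^2.
\end{align*}
The expansions are the multiples of these functions of $z$, so on $X$ every fitted expansion equals the best constant fit. To obtain a classifier with two outputs, multiply the output weights by $\sqrt2$ and add a second output with zero weights. This doubles both kernels and leaves the fits unchanged.

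\subsection{Function regression}\label{AppReg}

Let $\tau=2$, $b-a>64$ and $f(x)=x-a$. The best constant fit is $\mu=(b-a)/2$. Use network (I) with $R=1$ and $\varphi=1+(4H/\mu)\operatorname{dist}(\cdot,X)$ for $H>0$; the distance function is the classical extremal example for Lipschitz classes \cite[Section 2]{krieg}. Then,
\[
f_\CK=\mu,\qquad f_\NTK=\mu+H\operatorname{dist}(\cdot,X),\qquad L_\NTK=H+1.
\]
As $f$ is not constant on $X$, it lies in $\mathcal{F}_\beta$ for some $\beta<1$ independent of $H$. Since $\norm{\operatorname{dist}(\cdot,X)}_1^2=(b-a)(\Delta x)^2/8$, we find
\[
\norm{r_\NTK}_1^2-\frac{8(b-a)^2L_\NTK^2}{N^2}=\left(\frac{b-a}{8}-8\right)(\Delta x)^2H^2+O(H)\to\infty\qquad\text{as }H\to\infty,
\]
while $r_\CK$ stays fixed. Hence, no $D_1$ independent of the network satisfies \eqref{Printed}.

\subsection{Logistic regression}\label{AppLog}

Fix $\tau_1$ and $\tau_2$, and put $T=\max\{\tau_1,\tau_2\}$. Take a training grid with $n$ nodes, spacings $\Delta x_1,\Delta x_2$, and an interior node $x^*$. Define
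\[
t(z)=\max_{i=1,2}\frac{|z_i-x^*_i|}{\Delta x_i},\qquad Q=\{z:t(z)<1\},\qquad
\varphi=\min\big\{1,\max\{0,\,1-Tt,\,1-T(1-t)\}\big\}.
\]
The set $Q$ contains $q=(2\tau_1-1)(2\tau_2-1)$ test nodes, of which only $x^*$ is a training node. We have $\varphi=1$ at $x^*$ and outside $Q$. At the other $q-1$ test nodes of $Q$, we have $1/T\leq t\leq1-1/T$, and so $\varphi=0$.

Let $\eta$ be the indicator function of $Q$. It has the matching property, and the best constant score is $\psi_0=-\ln(n-1)$. With $R=n$, the two fitted scores are
\[
\psi_0\qquad\text{and}\qquad\psi_0\,\frac{k+n^2\varphi}{k+n^2}.
\]
In network (I), the constant one is $\psi_\CK$ and $k=3$; in network (II), it is $\psi_\NTK$ and $k=2$. Both scores are Lipschitz, and $\omega=1$. For both, $\widehat\psi=\psi_0$ outside $Q$ and $\widehat\psi\leq-\psi_0=\widehat\psi(x^*)$ everywhere. Every cell that meets $Q$ has $x^*$ as a corner, so hypotheses (a) and (b) of Theorem \ref{ThmLog} both hold.

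There are at most $\tau_1\tau_2n$ test nodes outside $Q$, each with loss $\lambda(\psi_0)\leq1/(n-1)$, and the loss at $x^*$ is $\ln n$. At each of the remaining $q-1$ nodes, the constant score has loss $\ln n$, while the other has loss at most $\lambda(1)$. The two test losses are therefore $q\ln n+O(1)$ and $\ln n+O(1)$, and their ratio tends to $q$ as $n\to\infty$. The larger one belongs to the constant score, for which $A_\kr=1$ under either hypothesis. Thus, $m$ cannot be replaced by a number below $q$ in the upper bound of Theorem \ref{ThmLog}, by network (I), or in the lower bound, by network (II).

\end{document}
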